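\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ctl}{\ensuremath{\mathrm{CTL}}}
\newcommand{\ctlp}{\ensuremath{\mathrm{CTL}^{+}}}
\newcommand{\ctls}{\ensuremath{\mathrm{CTL}^{*}}}
\newcommand{\ectl}{\ensuremath{\mathrm{ECTL}^{*}}}
\newcommand{\EA}{\mathtt{E}\mathcal{A}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\re}{\mathtt{r}}
\newcommand{\nt}{\mathtt{n}}
\newcommand{\Nat}{\mathbb{N}}

\title{Alternation Freedom for \ctls{} and \ectl{}\\
Is No Harder than Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

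\begin{document}
\maketitle

\begin{abstract}
A branching-time formula and its negation are both recognised by B\"uchi tree
automata exactly when the formula is equivalent to one of the alternation-free
$\mu$-calculus. All formulas of \ctl{} and \ctlp{} have this property. Some
formulas of \ctls{} do not.

We determine the exact complexity of deciding it. The problem is
2EXPTIME-complete for \ctls. It is EXPTIME-complete for \ectl, where path
properties are given by nondeterministic B\"uchi automata. In both cases this is
the complexity of satisfiability.

The upper bounds follow from a structure theorem. An \ectl{} formula has no
alternation-free equivalent iff it has an \emph{obstruction}: a labelled graph
which turns the difference between trees with no branch and trees with exactly
one branch into the difference between models and non-models. Obstructions are
recognised by an alternating automaton of polynomial size. The theorem also
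shows that an \ectl{} formula has an alternation-free equivalent iff its
finitely branching tree models form a Borel set.
\end{abstract}

\section{Introduction}

The logic \ctls{} allows arbitrary linear-time properties under its path
quantifiers, and its decision procedures pay for this with complicated
acceptance conditions. The satisfiability games of Friedmann, Latte and
Lange~\cite{FLL13} show the cost clearly. For the fragments \ctl{} and \ctlp{}
they reduce to B\"uchi games. For \ctls{} the reduction determinises B\"uchi
automata and produces parity games.

This dividing line is syntactic, and it is natural to ask for the semantic one.
Which formulas can be handled, together with their negations, by B\"uchi
conditions without changing their models? By theorems of Rabin~\cite{Rab70} and
of Kupferman and Vardi~\cite{KV03}, they are the formulas equivalent to one of
the alternation-free $\mu$-calculus. We call them \emph{alternation-free}. The
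problem is to recognise them. It cannot be solved one subformula at a time:
$\mathtt{EGF}p$ is not alternation-free, but $\mathtt{AG}\,\mathtt{EGF}p$ is
equivalent to $\mathtt{AG}\,\mathtt{EF}p$.

\subsubsection*{Automata-theoretic approaches.}
Kupferman and Vardi~\cite{KV05} solved the case of a single path quantifier. For
a linear-time formula $\psi$, the formula $\mathtt{A}\psi$ is alternation-free
iff $\psi$ is recognised by a deterministic B\"uchi automaton. For tree automata
the question is an instance of the Rabin--Mostowski index problem. Colcombet,
Kuperberg, L\"oding and Vanden Boom~\cite{CKLV13} decided it for B\"uchi
automata, and Lehtinen and Quickert~\cite{LQ17} for the corresponding level
$\Pi_2$ of the $\mu$-calculus. These methods need a B\"uchi automaton for the
property or for its complement. Already $\mathtt{EGF}p\wedge\mathtt{AFG}q$ has
neither.

\subsubsection*{Topological approaches.}
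Alternation-free properties of finitely branching trees are Borel.
Niwi\'nski and Walukiewicz~\cite{NW03} proved an effective converse for
deterministic tree automata by means of a forbidden pattern. Facchini, Murlak
and Skrzypczak~\cite{FMS16} extended the pattern method to game automata, and
Skrzypczak and Walukiewicz~\cite{SW16} proved the converse for B\"uchi automata.
None of these classes is closed under all Boolean operations, and none contains
\ctls.

\subsubsection*{The obstruction-based framework.}
We work with \ectl, the extension of \ctls{} by B\"uchi automata as path
modalities. An obstruction for a formula is a graph, some of whose edges read a
bit. Unfolding it along a binary tree $W$ gives a transition system. Labels on
the graph guarantee that the formula takes one truth value if $W$ has no branch
with infinitely many ones, and the other if it has exactly one. No Borel set
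tells these two cases apart, so the formula is not alternation-free.

The main work is the converse. We show that every tree can be extended by loops
in such a way that a B\"uchi automaton can check the truth values in the
extension. If an extension changes the truth value of the formula, it yields an
obstruction. If none does, we have B\"uchi automata for the formula and its
negation. The difficulty is that a loop added for an inner quantifier creates new
paths for all outer quantifiers, and this happens at infinitely many nested
places at once.

\subsubsection*{Results.}
We obtain the following, with no bound on the nesting of path quantifiers.
\begin{itemize}[leftmargin=1.5em]
\item[--] An \ectl{} formula is alternation-free iff it has no obstruction, iff
  its finitely branching tree models form a Borel set
  (Theorem~\ref{thm:main}).
\item[--] Alternation freedom for \ectl{} reduces in polynomial time to
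  emptiness of alternating parity automata (Theorem~\ref{thm:reduction}).
\item[--] The problem is EXPTIME-complete for \ectl{} and 2EXPTIME-complete for
  \ctls{} (Theorem~\ref{thm:complexity}).
\end{itemize}

\subsubsection*{Organisation.}
Section~\ref{sec:logics} fixes the logics and the known facts that we use.
Section~\ref{sec:obstructions} defines obstructions, and
Section~\ref{sec:correctness} proves that they characterise alternation freedom.
Section~\ref{sec:decision} derives the algorithm. Section~\ref{sec:fragments}
treats \ctls{} and the lower bounds. Sections~\ref{sec:compare}
and~\ref{sec:further} discuss related methods and open questions.

\section{The Branching-Time Logics}\label{sec:logics}

A \emph{transition system} is a directed graph with an initial node, in which
every node $x$ has a successor and carries a subset $a(x)$ of a finite set of
propositions. A \emph{tree} is a finitely branching transition system of tree
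shape, with the children of each node numbered. Trees form a Polish space whose
basic open sets fix a tree up to some finite depth.

Formulas of \ectl~\cite{VW84,Dam94} are given by
\[
  \varphi \;::=\; p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \EA .
\]
Here $\Aut$ is a nondeterministic B\"uchi automaton whose transitions
$(q,\psi,q')$ are labelled with formulas $\psi$. These count as subformulas of
$\EA$. A run on a path $x_0x_1\ldots$ uses in its $i$-th step a transition whose
label holds at $x_i$. The formula $\EA$ holds at $x_0$ if $\Aut$ accepts some
path $x_0x_1\ldots$\,. The \emph{depth} of a formula is its nesting depth of
$\mathtt E$. Its \emph{size} is the number of its distinct subformulas plus the
sizes of their automata. A \ctls{} state formula of size $n$ translates into an
\ectl{} formula of size $2^{O(n)}$, by replacing each path formula with an
automaton~\cite{VW94}.

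The logic \ectl{} embeds into the modal $\mu$-calculus~\cite{Dam94}. A
$\mu$-calculus formula in positive normal form belongs to $\Pi_2$ if no
$\mu$-variable occurs free in a $\nu$-subformula. These formulas correspond to
B\"uchi tree automata. The class $\Sigma_2$ is dual, and the
\emph{alternation-free $\mu$-calculus} consists of the formulas which meet both
restrictions.

\begin{proposition}\label{prop:known}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A property definable in both $\Pi_2$ and $\Sigma_2$ is definable in the
  alternation-free $\mu$-calculus~\cite{KV03}.
\item For $\alpha\in\Pi_2$ and a set of propositions there is $\beta\in\Pi_2$
  over this set such that $\alpha$ implies $\beta$, and $\beta$ implies every
  $\mu$-calculus consequence of $\alpha$ over this set.
\item Emptiness of an alternating parity automaton of size $n$, running on graphs
  with propositions and edge labels, is decidable in time
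  $2^{\mathrm{poly}(n)}$. A nonempty one accepts a graph of size
  $2^{\mathrm{poly}(n)}$~\cite{EJ99,Wil01}. In particular, a $\mu$-calculus
  formula true on all trees is true on all transition systems.
\end{enumerate}
\end{proposition}

For (b), put $\alpha$ into disjunctive form, which preserves
$\Pi_2$~\cite{KV03,LQ17}, and erase the other propositions~\cite{DH00}.

Consider the space of nonempty prefix-closed sets $W\subseteq\{0,1\}^*$. Call an
infinite branch of $W$ \emph{good} if it contains infinitely many ones. For
$i\in\{0,1\}$ let $\W_i$ consist of the $W$ with exactly $i$ good branches. The
next fact is due to Becker~\cite{Bec86}. We recall a short proof.

\begin{proposition}\label{prop:becker}
No Borel set contains $\W_1$ and is disjoint from $\W_0$.
\end{proposition}

\begin{proof}
A Borel set $B\subseteq 2^\omega$ is an injective continuous image of a closed
subset of $\Nat^\omega$~\cite[13.7]{Kec95}. The graph of this map is closed. Its
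sections give a continuous map from $2^\omega$ to trees on $\Nat$, whose value
has one branch at points of $B$ and none elsewhere. Coding $n$ by $0^n1$, we map
$B$ into $\W_1$ and its complement into $\W_0$. So every Borel set reduces
continuously to any separator. A Borel separator would collapse the Borel
hierarchy.
\end{proof}

\section{Obstructions for \ectl}\label{sec:obstructions}

From now on $\vartheta$ is a fixed \ectl{} formula of depth $d$.

\subsection{Switching Systems}

\begin{definition}
A \emph{switching system} $G$ is a finitely branching transition system whose
edges have four kinds: $\re$ (reset), $\nt$ (neutral), $0$ and $1$. Every node has
an $\re$-edge. A node has a $0$-edge iff it has a $1$-edge, and is then called a
\emph{switch}.

For $W$ as above, the transition system $G_W$ has nodes $(x,u)$ with $u\in W$,
labelled $a(x)$. Its initial node is $(x^*,\varepsilon)$, where $x^*$ is initial
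in $G$. An edge $x\to y$ leads from $(x,u)$ to $(y,\varepsilon)$ if its kind is
$\re$, to $(y,u)$ if its kind is $\nt$, and to $(y,ub)$ if its kind is
$b\in\{0,1\}$ and $ub\in W$.
\end{definition}

For $W\in\W_1$ it will only matter whether $u$ lies on the good branch. The graph
$G^\pm$ records this. It has a \emph{positive} node $x^+$ and a \emph{negative}
node $x^-$ for every $x$. An edge $x\to y$ of $G$ induces the following edges of
the same kind.
\[
\begin{array}{ll}
\re: & x^+\to y^+,\quad x^-\to y^+\\
\nt: & x^+\to y^+,\quad x^-\to y^-\\
0,1: & x^+\to y^+,\quad x^+\to y^-,\quad x^-\to y^-
\end{array}
\]
An infinite path with finitely many $\re$-edges is \emph{escaping} if it has
infinitely many $1$-edges. It is \emph{stalling} if it has finitely many
$1$-edges and infinitely many $0$-edges. A path of $G^\pm$ is \emph{spurious} if
it is escaping and eventually negative, or stalling and eventually positive.

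\subsection{The Labelling Conditions}

A \emph{valuation} assigns to each node a set of subformulas of $\vartheta$
which agrees with the node's propositions and respects $\neg$ and $\wedge$. The
automata of $\vartheta$ can read paths through a valuation.

Given a valuation $\Gamma_1$ of $G^\pm$, the \emph{witness game} has positions
$(z,q)$ consisting of a node and an automaton state. Player~0 picks a transition
$(q,\psi,q')$ with $\psi\in\Gamma_1(z)$, and loses if there is none. She then
picks an $\re$- or $\nt$-edge $z\to z'$. If $z$ is a positive switch, she may
instead let player~1 pick a $0$- or $1$-edge to a positive node $z'$. The play
continues at $(z',q')$. Player~0 wins an infinite play if its run is accepting or
its path is spurious.

\begin{definition}
An \emph{obstruction} for $\vartheta$ is a switching system $G$ with valuations
$\Gamma_0$ of $G$ and $\Gamma_1$ of $G^\pm$ such that the following hold for all
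nodes $x$ of $G$, nodes $z$ of $G^\pm$ and subformulas $\EA$.
\begin{enumerate}[label=(O\arabic*),leftmargin=3em]
\item If $\EA\notin\Gamma_0(x)$ then $\Aut$ accepts no non-escaping path from
  $x$. If $\EA\in\Gamma_0(x)$ then it accepts a path of $\re$-edges from $x$.
\item If $\EA\notin\Gamma_1(z)$ then $\Aut$ accepts no non-spurious path from $z$.
\item If $\EA\in\Gamma_1(z)$ then player~0 wins the witness game from $z$ and the
  initial state of $\Aut$.
\item Exactly one of $\Gamma_0(x^*)$ and $\Gamma_1(x^{*+})$ contains $\vartheta$.
\end{enumerate}
\end{definition}

\begin{example}
Let $\vartheta=\mathtt{EGF}p$. Take nodes $x,y,o$, with $x$ initial and $p$ true
only at $y$. There are a $0$-edge $x\to x$, a $1$-edge $x\to y$, an $\nt$-edge
$y\to x$, and $\re$-edges from all nodes to $o$. Let $\Gamma_0$ make $\vartheta$
false everywhere, and let $\Gamma_1$ make it true just at $x^+$ and $y^+$. A path
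which visits $y$ infinitely often is escaping, which gives (O1) and (O2). In the
witness game, player~1 must either allow infinitely many visits to $y$ or stall.
So this is an obstruction.
\end{example}

\begin{theorem}\label{thm:main}
For every \ectl{} formula $\vartheta$ the following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item $\vartheta$ is equivalent to a formula of the alternation-free
  $\mu$-calculus.
\item The finitely branching tree models of $\vartheta$ form a Borel set.
\item There is no obstruction for $\vartheta$.
\item Both $\vartheta$ and $\neg\vartheta$ are equivalent to $\Pi_2$ formulas.
\end{enumerate}
\end{theorem}

On finitely branching trees an alternation-free formula is evaluated by finitely
many fixpoint iterations of length $\omega$, so (1) implies (2).
Proposition~\ref{prop:known}(a) shows that (4) implies (1). The next section
proves the two remaining implications.

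\section{Correctness Proofs}\label{sec:correctness}

Soundness, the implication from (2) to (3), is a direct induction. Completeness,
from (3) to (4), uses \emph{certificates}, which describe a tree together with
places where loops could be attached to it. We show that every tree has a
certificate, that a certificate which gives $\vartheta$ the wrong truth value
yields an obstruction, and that certificates can be checked in $\Pi_2$.

\subsection{Soundness}

\begin{theorem}\label{thm:sound}
If $\vartheta$ has an obstruction then its set of tree models is not Borel.
\end{theorem}

\begin{proof}
Let $W\in\W_0$. Every path of $G_W$ projects to a non-escaping path of $G$, and
every path of $\re$-edges lifts to $G_W$. By (O1) and induction on formulas, the
subformulas true at $(x,u)$ are exactly those in $\Gamma_0(x)$.

Let $W\in\W_1$ have the good branch $\xi$. Map $(x,u)$ to $x^+$ if $u$ is a prefix
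of $\xi$, and to $x^-$ otherwise. This sends paths of $G_W$ to paths of $G^\pm$.
Along an escaping path the words $u$ converge to a good branch, hence to $\xi$.
Along a stalling path they eventually leave $\xi$. So no image is spurious.

If player~1 always chooses the next bit of $\xi$, a play of the witness game lifts
to a path of $G_W$. It is therefore not spurious, and player~0 can win it only
with an accepting run. By (O2), (O3) and induction, the subformulas true at
$(x,u)$ are exactly those which $\Gamma_1$ assigns to its image.

The unravelling of $G_W$ depends continuously on $W$. By (O4), the preimage of the
models of $\vartheta$ or of $\neg\vartheta$ separates $\W_1$ from $\W_0$. Now apply
Proposition~\ref{prop:becker}.
\end{proof}

\subsection{Types and Plans}

Assume that the automata in $\vartheta$ have disjoint state sets. For $k\le d$ let
$Q_k$ contain the states of all subformulas $\EA$ of depth at most $k$. A
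\emph{$k$-type} is a subset of $Q_k$, and a \emph{$k$-label} is a set of
$k$-types. A \emph{$k$-letter} is a pair $(a,X)$ of a set of propositions and a
$k$-label. All of these \emph{restrict} to a level $j\le k$ by intersecting types
with $Q_j$.

A $k$-letter $(a,X)$ gives a truth value to each subformula of depth at most $k$.
Propositions are read from $a$. The formula $\EA$ is true if some transition with
a true label leads from the initial state of $\Aut$ into $\bigcup X$. Thus the
automata of $Q_k$ can read words of $j$-letters for any $j\ge k-1$, and they see
only the restriction to level $k-1$.

The \emph{type} $h_k(u)$ of an infinite word $u$ is the set of states in $Q_k$
from which $u$ is accepted. The \emph{profile} $h_k(u)$ of a nonempty finite word
records, for all $q,q'\in Q_k$, whether there is a run on $u$ from $q$ to $q'$,
and whether there is one that enters an accepting state. As in B\"uchi's
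complementation proof~\cite{Buc62}, profiles form a finite semigroup $S_k$ which
acts on types, and the type of an infinite concatenation depends only on the
profiles of its factors. We write $s^\omega$ for this type when all factors have
profile $s$. The action extends to labels elementwise.

The \emph{true labelling} $\lambda$ of a tree assigns to $v$ the set of $d$-types
of the paths starting at children of $v$. By induction, $(a(v),\lambda(v))$ makes
exactly those subformulas true which hold at $v$. Hence
\begin{equation}\label{eq:true}
 \lambda(v)=\{\,h_d\big((a(v_1),\lambda(v_1))(a(v_2),\lambda(v_2))\ldots\big)
   \mid v\to v_1\to v_2\to\cdots\}.
\end{equation}

Now fix a tree $t$, a level $k$ and an arbitrary map $\nu$ from nodes to
$k$-labels, and write $h$ for $h_k$. We apply $h$ to a labelled path
$(v_1,Y_1)(v_2,Y_2)\ldots$ by reading $(v_i,Y_i)$ as $(a(v_i),Y_i)$.

A plan describes extra copies of nodes of $t$. Each copy of $w$ inherits the
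types in $\nu(w)$ and may gain more from its own successors. A fan is a part of a
plan which will later be closed into a loop. It leaves many choices of loop open.

\begin{definition}
\emph{Plans at $v$} and their \emph{yields} $y(P)$, which are $k$-labels, are
defined inductively. The yield $y(D)$ of a finite family of plans is the union of
their yields. A plan is a step or a fan.
\begin{itemize}[leftmargin=1.5em]
\item A \emph{step} is a pair $(w,D)$ of a child $w$ of $v$ and a finite family $D$
  of plans at $w$. Its label is $Y=\nu(w)\cup y(D)$ and its yield is $h(w,Y)\,Y$.
\item A \emph{segment} from $v$ to $v_n$ is a sequence
  $\sigma=(v_1,D_1)\ldots(v_n,D_n)$, where $n\ge1$, $v\to v_1\to\cdots\to v_n$,
  and $D_i$ is a finite family of plans \emph{attached} at $v_i$. Given a label
  $Z$, the \emph{hole}, put
  \[
    Z_n=Z,\qquad B_i=\nu(v_i)\cup y(D_i),\qquad Y_i=B_i\cup Z_i,\qquad
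    Z_{i-1}=h(v_i,Y_i)\,Y_i .
  \]
  Let $\sigma[Z]=(v_1,Y_1)\ldots(v_n,Y_n)$. The \emph{summary} of $\sigma$ for $Z$
  is $(s,E)$, where $s=h(\sigma[Z])$ and
  $E=\bigcup_i h\big((v_1,Y_1)\ldots(v_i,Y_i)\big)B_i$. Then $Z_0=E\cup sZ$.
  Summaries multiply by $(s,E)(s',E')=(ss',E\cup sE')$.
\item A \emph{spray} of height $0$ at $v$ is empty. A spray of height $n+1$ at $v$
  is an infinite family of segments from $v$ to pairwise distinct nodes, together
  with a spray of height $n$ at each of these nodes. Its segments are thus
  arranged in \emph{layers} $1,\ldots,n+1$.
\item A \emph{fan} is a spray of positive height with an idempotent $(s,E)$ which is
  the summary of each of its segments for the hole $Z=E\cup\{s^\omega\}$. Its yield
  is $Z$. Note that $E\cup sZ=Z$.
\end{itemize}
\end{definition}

A segment $\sigma$ and a family $D$ of plans at its last node determine a plan
$\sigma\langle D\rangle$ of nested steps: add $D$ to $D_n$, add the resulting step
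to $D_{n-1}$, and so on. The labels of these steps are those of $\sigma[y(D)]$.

The \emph{routes} of a plan are the nonempty finite labelled paths through it. A
route of a step $(w,D)$ with label $Y$ is $(w,Y)$, optionally followed by a route
of a plan in $D$. For a route of a fan, take consecutive segments
$\sigma_1,\ldots,\sigma_j$ from layers $1,\ldots,j$. Follow
$\sigma_1[Z]\ldots\sigma_j[Z]$ up to some position of $\sigma_j$, and optionally
continue with a route of a plan attached there.

Each occurrence of a fan $F$ in a plan $P$ is reached by a route $\rho$, taken to
be empty if $F=P$. The infinite words $\rho\,\sigma_1[Z]\sigma_2[Z]\ldots$, where
the $\sigma_i$ are arbitrary segments of $F$, are \emph{tails} of $P$. Induction on
$P$ gives
\begin{equation}\label{eq:yield}
  y(P)=\bigcup\{h(\rho)\,\nu(w)\mid \rho\text{ is a route of $P$ to }w\}
       \;\cup\;\{h(u)\mid u\text{ is a tail of }P\}.
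\end{equation}
The \emph{grade} of a route is the largest layer it uses in any fan. If it enters
no fan, it has grade $0$ and is called \emph{exposed}. A tail has the grade of its
route $\rho$. A plan $P'$ \emph{refines} $P$ if it has the same yield and all its
routes and tails are routes and tails of $P$. For instance, truncating fans to a
smaller positive height gives a refinement.

\begin{lemma}\label{lem:expose}
Let all fans in $P$ have height at least $m+N$, where $N\ge1$. Any route or tail of
grade at most $m$ is exposed in some refinement of $P$ whose fans have height at
least $N$.
\end{lemma}

\begin{proof}
Let $F$ be the first fan which the route enters, $\sigma$ the segment it uses in
layer~1, and $F'$ the fan below $\sigma$. Replace $F$ by $\sigma\langle F'\rangle$.
The yield is $E\cup sZ=Z$, so no label changes. Repeat until the route is exposed.
Each fan loses at most $m$ layers.
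\end{proof}

\begin{lemma}\label{lem:thin}
For every finite semigroup $M$ and $N\ge1$ there is a number $R$ with the following
property. Let $g$ map the segments of a spray of height at least $R$ to $M$, and
extend $g$ multiplicatively. Then one can concatenate consecutive segments to
obtain a segment $\sigma_0$ from the root, followed by a spray $F$ of height $N$,
such that all segments of $F$ have the same idempotent value.
\end{lemma}

\begin{proof}
By induction on the height and the pigeonhole principle, pass to infinite
subfamilies such that $g$ depends only on the layer. By Ramsey's theorem there are
layers $0<i_0<\dots<i_N$ such that the products over all intervals
$(i_j,i_{j+1}]$ equal one idempotent. Let $\sigma_0$ lead to the end of layer $i_0$.
At each node reached at the end of layer $i_j$, prolong every outgoing segment in
one way to the end of layer $i_{j+1}$. As $t$ is finitely branching, the new end
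points have unbounded depth. Keep infinitely many distinct ones.
\end{proof}

We call this \emph{thinning}. If the spray is a fan then $F$ is a fan with the same
summary, and $\sigma_0\langle F\rangle$ refines the original. Exposed routes of a
surrounding plan stay exposed, and $F$ is exposed if the original fan was. Fix a
monotone function $\varrho$ such that $R=\varrho(N)\ge N$ works for the semigroups
of profiles and of summaries at all levels $k\le d$.

\subsection{Certificates}

Suppose that each node $v$ has a set $\Pl(v)$ of plans at $v$. A \emph{chain} from
$v$ is a finite or infinite concatenation of routes. The first belongs to a plan
in $\Pl(v)$, and each further one to a plan in $\Pl(w)$, where $w$ is the end of
the previous route. Chains are nonempty unless we say otherwise.

\begin{definition}
A \emph{$(k,N)$-certificate} for $t$ consists of a $k$-labelling $\nu$, a finite
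colouring $c$ of the nodes, and sets $\Pl(v)$ of plans at $v$. All fans have height
at least $N$ and are nested at most $k$ deep. For every $v$ we require the
following.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item $\Pl(v)$ contains $(w,\emptyset)$ for every child $w$ of $v$, and
  $y(P)\subseteq\nu(v)$ for all $P\in\Pl(v)$.
\item Every $\tau\in\nu(v)$ is the type of a \emph{witness}. This is an infinite
  chain of exposed routes from $v$, or a possibly empty chain of exposed routes
  from $v$ to some $w$ followed by an exposed tail of a plan in $\Pl(w)$.
\item If $s\in S_k$ is idempotent and $s^\omega\notin\nu(v)$, then chains of profile
  $s$ lead from $v$ to only finitely many nodes of colour $c(v)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:upper}
In a certificate, $h(\rho)\,\nu(w)\subseteq\nu(v)$ for every chain $\rho$ from $v$
to $w$, and every infinite chain from $v$ has its type in $\nu(v)$.
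\end{lemma}

\begin{proof}
The first claim follows from (C1) and~\eqref{eq:yield}. On an infinite chain,
Ramsey's theorem gives end points $w_1,w_2,\ldots$ of routes which have one colour
and the same idempotent profile $s$ between any two of them. By (C3),
$s^\omega\in\nu(w_1)$. Now apply the first claim.
\end{proof}

\begin{theorem}\label{thm:exist}
For all $k\le d$ and $N\ge1$, every tree has a $(k,N)$-certificate, with a number of
colours that does not depend on the tree.
\end{theorem}

\begin{proof}
We use induction on $k$, for all $N$ at once. For $k=0$ there is one type. Let every
$\nu(v)$ contain it, and use one colour and only the plans $(w,\emptyset)$.

For the step to $k+1$ put $R=\varrho(\varrho(N))$. A \emph{pattern} is a pair
$p=(X,s)$ of a $k$-label and an idempotent $s\in S_{k+1}$ with
$s^\omega\cap Q_k\in X$. Let $f$ be the number of $(k+1)$-types plus
$2(R+1)|S_{k+1}|$ times the number of patterns. Take a
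$(k,\varrho((f+1)R))$-certificate $(\nu,c,\Pl)$. Thin all its fans, innermost first,
with respect to $h_{k+1}$. We still have a certificate, and heights are at least
$(f+1)R$. All tails from one occurrence of a fan now have the same $(k+1)$-type.
In the rest of the proof, profiles and types are taken at level $k+1$ unless we
say otherwise.

\medskip\noindent\emph{Step 1: how much of each plan to use.}
Let $m$ map nodes to natural numbers. An \emph{$m$-chain} is a chain in which every
route that starts from a node $u$ has grade at most $m(u)$. For a pattern
$p=(X,s)$ define a decreasing sequence of sets by
$K^m_{p,0}=\{v\mid\nu(v)=X\}$ and
\[
 K^m_{p,i+1}=\{v\in K^m_{p,0}\mid
   \text{$m$-chains of profile $s$ lead from $v$ to infinitely many nodes of }
   K^m_{p,i}\}.
\]
Let $\nu^m(v)$ consist of the following types, where $\rho$ ranges over possibly
empty $m$-chains from $v$ to a node $w$:
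\begin{enumerate}[label=(\roman*)]
\item the types of infinite $m$-chains from $v$;
\item the types of words $\rho u$, where $u$ is a tail of grade at most $m(w)$ of a
  plan in $\Pl(w)$;
\item the types $h_{k+1}(\rho)\,s^\omega$, where $w\in K^m_{(X,s),R}$ for a pattern
  $(X,s)$.
\end{enumerate}
The \emph{facts} about $v$ under $m$ are the statements of the following three forms,
for a type $\tau$, a pattern $p$, $i\le R$ and $b\in S_{k+1}$:
\begin{itemize}[leftmargin=1.5em]
\item $\tau\in\nu^m(v)$;
\item some $m$-chain of profile $b$ leads from $v$ into $K^m_{p,i}$;
\item such chains lead from $v$ to infinitely many nodes of $K^m_{p,i}$.
\end{itemize}
There are $f$ facts about each node. A true fact stays true when $m$ grows
pointwise. We claim that there is an $m\le fR$ such that $m$ and $m+R$ make the same
facts true at every node.

Given any $m$, put $m'=m+R$. Call a node \emph{settled} if the same facts about it
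hold under $m$ and $m'$. Let $m''$ agree with $m$ on settled nodes and with $m'$
elsewhere. We show that every fact true under $m'$ is true under $m''$. We treat the
last two forms by induction on $i$, so that $K^{m''}_{p,i}=K^{m'}_{p,i}$ is already
known, and the first form afterwards.

Take the chain, with its tail if it has one, which establishes the fact under $m'$.
Cut it at the first settled node $u$ from which one of its routes or its tail
starts. If there is no such node, it establishes the fact under $m''$ as it stands.
Otherwise the part before $u$ is allowed under $m''$. The part after $u$ establishes
a fact about $u$, so it can be replaced by one that works under $m$. This deals with
the first two forms.

For the third form, cut infinitely many chains with distinct end points. If
infinitely many are cut at the same node with the same remaining profile, use the
fact of the third form about that node. If not, their cut points, or their end
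points where there is no cut, have unbounded depth. The replacement chains then end
at unbounded depths too, and so at infinitely many nodes.

Now consider the functions $m$ such that, for every $v$, the value $m(v)$ is at most
$R$ times the number of facts about $v$ true under $m$. The zero function qualifies.
By monotonicity, so does the pointwise maximum of any linearly ordered set of such
functions. By Zorn's lemma there is a maximal one, $m$. The corresponding $m''$ also
qualifies, since every unsettled node gains a fact. Hence $m''=m$ and all nodes are
settled. This proves the claim.

Fix this $m$, and drop the superscript from $K_{p,i}$. Put $\nu'=\nu^m=\nu^{m+R}$.
Truncate all fans in $\Pl(v)$ to height $m(v)+R$. The chains are now exactly the
former $(m+R)$-chains, and therefore
\begin{equation}\label{eq:closed}
 h_{k+1}(\rho)\,\nu'(w)\subseteq\nu'(v)\qquad\text{and}\qquad h_{k+1}(u)\in\nu'(v)
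\end{equation}
for all chains $\rho$ from $v$ to $w$ and all tails $u$ of plans in $\Pl(v)$.
Moreover $\nu'$ restricts to $\nu$. One inclusion is (C2). The other follows from
Lemma~\ref{lem:upper}, (C1) and the definition of a pattern.

\medskip\noindent\emph{Step 2: new plans.}
We define sets $\mathcal Q(v)$ of plans, still at level $k$. For every route or tail
of grade at most $m(v)$ of a plan in $\Pl(v)$, include a refinement which exposes it
and has fans of height at least $R$. Lemma~\ref{lem:expose} provides one. In
particular the plans $(w,\emptyset)$ are included.

Consider an $m$-chain $\rho_1\ldots\rho_j$ from $u$ to $w$. The plan which exposes
$\rho_i$ has the form $\sigma_i\langle\emptyset\rangle$ with
$\sigma_i[\emptyset]=\rho_i$. Let $\sigma=\sigma_1\ldots\sigma_j$. For every hole
$Z\subseteq\nu(w)$ we have
\begin{equation}\label{eq:absorb}
  \sigma[Z]=\rho_1\ldots\rho_j\qquad\text{and}\qquad Z_0\subseteq\nu(u).
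\end{equation}
Indeed, $Z$ adds nothing to the last label of $\sigma_j$. So the hole passed to
$\sigma_{j-1}$ is the yield of $\sigma_j\langle\emptyset\rangle$. By (C1) it adds
nothing there either, and so on backwards.

Let $v\in K_{p,R}$ for a pattern $p=(X,s)$. The definition of $K_{p,R}$ gives a spray
of height $R$ at $v$ made of such segments $\sigma$. Each has profile $s$ and joins
two nodes with $\nu$-label $X$. By~\eqref{eq:absorb}, their level-$k$ summaries are
the same for all holes contained in $X$, and multiply under concatenation. Thin the
spray with respect to these summaries. We get $\sigma_0$ and a spray $F$ of height
$\varrho(N)$ with one idempotent summary $(\bar s,E)$, where $\bar s$ is the
restriction of $s$. Now $E\subseteq X$ by~\eqref{eq:absorb}, and $\bar s^\omega\in X$
because $p$ is a pattern. So $F$ is a fan. Add $\sigma_0\langle F\rangle$ to
$\mathcal Q(v)$. The tails from $F$ are exposed and have type $s^\omega\in\nu'(v)$.

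Every route of a plan in $\mathcal Q(v)$ is a chain of $\Pl$. Every tail other than
those just mentioned is a possibly empty chain of $\Pl$ followed by a tail of a plan
of $\Pl$. Fans are nested at most $k+1$ deep.

\medskip\noindent\emph{Step 3: passing to level $k+1$.}
We turn each plan of $\mathcal Q$ into a plan over $\nu'$ whose restriction is
obtained from the given plan by thinning. We work from the inside out, and steps
need no change. Consider a fan with summary $(s,E)$ and hole $Z$, whose attached
plans have been converted. The map $h_{k+1}$ sees only level-$k$ labels. So each
segment has the same level-$(k+1)$ summary for all holes which restrict to $Z$. Thin
with respect to these summaries. The resulting idempotent $(s',E')$ restricts to
$(s,E)$, so $E'\cup\{s'^\omega\}$ restricts to $Z$. We have thus obtained a fan at
level $k+1$, of height $N$. Call the resulting sets of plans $\Pl'(v)$.

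Condition (C1) for $\nu'$ and $\Pl'$ follows from~\eqref{eq:yield},
\eqref{eq:closed} and the end of Step~2. Condition (C2) holds because $\nu'=\nu^m$,
and Step~2 exposed every route in (i)--(iii) and a tail of every type needed there.

For (C3), let the new colour of $v$ record $c(v)$ and the sets $K_{p,i}$, $i\le R$,
which contain $v$. Let $s\in S_{k+1}$ be idempotent with $s^\omega\notin\nu'(v)$.
Chains of $\Pl'$ restrict to chains of $\Pl$. If $s^\omega\cap Q_k\notin\nu(v)$, the
old condition (C3) applies. Otherwise $p=(\nu(v),s)$ is a pattern, and
$v\notin K_{p,R}$ by (iii). Choose $i<R$ with $v\in K_{p,i}\setminus K_{p,i+1}$. All
nodes of the colour of $v$ lie in $K_{p,i}$. As these sets are the same for $m$ and
$m+R$, chains of profile $s$ from $v$ reach only finitely many of them.
\end{proof}

\subsection{From Certificates to Obstructions}

The \emph{verdict} of a level-$d$ certificate is the truth value which
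$(a(v),\nu(v))$ gives to $\vartheta$ at the root $v$.

\begin{theorem}\label{thm:wrong}
There is a number $H$, depending only on $\vartheta$, with the following property. If
some tree has a $(d,H)$-certificate whose verdict differs from the truth value of
$\vartheta$ on that tree, then $\vartheta$ has an obstruction.
\end{theorem}

\begin{proof}
Let $t$ be the tree, $\lambda$ its true labelling, and $h=h_d$. Fix one witness for
each $v$ and $\tau\in\nu(v)$. Keep only the plans they use and the plans
$(w,\emptyset)$. A witness uses at most one plan at each node, and a node has finitely
many ancestors. So all sets $\Pl(v)$ are now finite.

A position of a segment with a given hole has a node $v$ and sets $Y$ and $B$. The
\emph{signature} of a sequence of such positions consists of its summary, its
profiles under $\lambda$ and under $\nu$, and its set of \emph{mixed} profiles. A mixed
profile uses the labels $Y$ on some prefix and $\nu$ on the rest. Signatures compose
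under concatenation, and form a finite semigroup whose size is bounded independently
of $t$.

\medskip\noindent\emph{Choosing loops.}
In a fan, consider the infinite family of segments which leave one node. We claim that
one of them contains consecutive blocks $\beta_1\beta_2\beta_3$ such that
\begin{enumerate}[label=(\alph*)]
\item the three blocks have the same idempotent signature;
\item their last nodes agree on $\lambda$ and on $\nu$;
\item for $\mu\in\{\lambda,\nu\}$, if $e$ is their profile under $\mu$, then $e^\omega$
  belongs to the $\mu$-label of these nodes.
\end{enumerate}
By K\"onig's lemma there is an infinite path of $t$ each of whose prefixes is followed
by some member of the family. Ramsey's theorem gives infinitely many nodes on this
path which agree on $\lambda$ and $\nu$, with constant idempotent profiles between them
under both labellings. They satisfy (c), by~\eqref{eq:true} and
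Lemma~\ref{lem:upper}. Take a member which passes sufficiently many of these nodes,
and apply the finite Ramsey theorem to signatures. This proves the claim.

Choose such a segment in each layer in turn, along one branch of the fan. Let $H$ be
large enough for another application of Ramsey's theorem. Then an initial part of
this branch can be grouped into segments $\sigma_0\sigma_1\sigma_2$, where $\sigma_1$ and
$\sigma_2$ have the same idempotent signature and their last nodes agree on $\lambda$
and $\nu$. Fix blocks $\beta_1\beta_2\beta_3$ as above inside $\sigma_2$.

Replace the fan by the finite path $\sigma_0\sigma_1\sigma_2$ with its attached plans. Add
an $\nt$-edge from the last position of $\sigma_2$ to its first, and a $0$-edge from the
last position of $\beta_2$ to its first. The edge from $\beta_2$ to $\beta_3$ gets kind
$1$. Treat the attached plans recursively, and give all other edges kind $\nt$. Each
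plan $P$ thus becomes a finite tree with back edges, $[P]$. Each of its nodes $x$ lies
over a node $v_x$ of $t$ and has a label $Y_x\supseteq\nu(v_x)$.

Let $G$ be the disjoint union of all $[P]$ and an initial node over the root, labelled
by $\nu$. Put $a(x)=a(v_x)$. Add $\re$-edges from each $x$ to the roots of all $[P]$ with
$P\in\Pl(v_x)$. This is a switching system. Label $G$ and $G^\pm$ by
\[
 \ell(x)=\lambda(v_x),\qquad \ell(x^+)=Y_x,\qquad \ell(x^-)=\nu(v_x).
\]
Let $\Gamma_0$ and $\Gamma_1$ contain the subformulas made true by the resulting letters.
Then (O4) is the hypothesis of the theorem.

\medskip\noindent\emph{Single edges.}
Write $h(z)$ for the profile of the letter of $z$. Every edge $z\to z'$ of $G$ or $G^\pm$
satisfies
\begin{equation}\label{eq:local}
  h(z')\,\ell(z')\subseteq\ell(z).
\end{equation}
To see this, note that for every edge $x\to y$ the parent of $v_y$ agrees with $v_x$ on
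$\lambda$ and $\nu$. With~\eqref{eq:true} this covers the edges of $G$, and with (C1) it
covers edges into negative nodes. For $\re$-edges of $G^\pm$ use (C1). For forward edges
between positive nodes use the definition of the labels. For the back edge of
$\sigma_2$, the left side of~\eqref{eq:local} is the hole $Z$ of the fan. Finally, let
$(e,E_\beta)$ be the summary of the three blocks and $Z'$ the hole after $\beta_3$. The
hole after $\beta_2$ is $E_\beta\cup eZ'$, and by idempotency so is the hole after
$\beta_1$. Hence \emph{the left side of~\eqref{eq:local} is the same for the positive
$0$-successor and the positive $1$-successor of a switch}, and equals the hole at the
switch.

\medskip\noindent\emph{Conditions (O1) and (O2).}
Let $z_0z_1\ldots$ be a non-escaping path of $G$ or a non-spurious path of $G^\pm$. We show
that the type of $z_1z_2\ldots$ lies in $\ell(z_0)$. By~\eqref{eq:local} it is enough to
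show this for a suffix of the path.

Suppose there are finitely many $\re$-edges. Then the path eventually stays in one loop
$\sigma_2$, every tour of which uses the $1$-edge. If it is a path of $G$, or is eventually
negative, it must cycle through $\beta_2$ forever, and (c) applies. Otherwise it is
eventually positive and tours $\sigma_2$ infinitely often. By (a), every tour has the
profile $s$ of the fan, however often it repeats $\beta_2$. The type $s^\omega$ lies in
$Z$, and hence in the label at the end of $\sigma_2$.

Suppose there are infinitely many $\re$-edges. They cut a suffix of the path into finite
walks, each leading from the root of some $[P]$ to one of its nodes. Such a walk has the
same $\lambda$-profile and the same set of mixed profiles as the direct path to that
node. This is because extra rounds of $\beta_2$ are absorbed by $\beta_1$, and complete
tours of $\sigma_2$ by $\sigma_1$.

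In $G$, replace each walk by the direct path. The result lies over a path of $t$,
and~\eqref{eq:true} applies. In $G^\pm$, each walk consists of positive nodes followed
by negative ones, so its profile is a mixed profile of the direct path. It is
therefore the profile of a possibly empty route of $P$ followed by routes of plans
$(w,\emptyset)$. Replace each walk by this chain, which has the same end point in $t$,
and apply Lemma~\ref{lem:upper}.

Consequently, if $\Aut$ accepts $z_0z_1\ldots$ then the letter of $z_0$ makes $\EA$ true.
This proves (O2) and the first half of (O1). The second half holds because the plans
$(w,\emptyset)$ reproduce every path of $t$ by $\re$-edges.

\medskip\noindent\emph{Condition (O3).}
We first show that player~0 can withstand detours. Suppose a run crosses the positive
copy of $\beta_1\beta_2\beta_3$ from state $q$ to state $q'$. The blocks have an idempotent
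profile $e$, and $e=e^n$ for all $n$. By the pigeonhole principle there is a state $q''$
such that $e$ allows runs from $q$ to $q''$, from $q''$ to $q''$ and from $q''$ to $q'$. If the
given run enters an accepting state, we can arrange that the first or the third does.
Player~0 therefore plays so as to be in $q''$ after $\beta_2$. She answers each $0$-edge by
a run back to $q''$. Either she completes the crossing as intended, or the play stalls
and she wins.

We describe her strategy at the moments when she has chosen her transition at a node
$z$, reaching a state $q$. If $\EA\in\Gamma_1(z)$, she can start with $q\in\bigcup\ell(z)$.
Say that she is \emph{ready} if $q\in\bigcup\nu(v)$, where $z$ lies over $v$. If she is
ready, she takes a witness for a type containing $q$ and follows it with an accepting
run. For an exposed tail she goes round the corresponding loop forever, which gives the
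same type. Exposed routes contain no switches, so she wins.

If she is not ready then $z$ is positive, and she moves forward in $[P]$ keeping
$q\in\bigcup\ell(z)$. The definition of the labels allows this. At a switch it can be done
for either choice of player~1, as observed above. Unless the play stalls, she becomes
ready or reaches the end of a loop $\sigma_2$ with $q\in\tau$ for some
$\tau\in E\cup\{s^\omega\}$.

If $\tau=s^\omega$, she tours the loop forever with an accepting run. If $\tau\in E$, a run
along $\sigma_2$ leads from $q$ into $\bigcup B_i$ at some position $i$. Since
$\beta_1\beta_2\beta_3$ has the same summary as $\beta_1$, we may take $i$ outside
$\beta_2\beta_3$. She follows this run. At position $i$ she is ready, or she can enter an
attached plan, in which fans are nested less deeply. The latter happens at most $d$
times, so she wins.
\end{proof}

\subsection{Completeness}

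\begin{lemma}\label{lem:formula}
There is a $\Pi_2$ formula $\alpha$ with additional propositions, some of which encode a
$d$-labelling $\nu$, such that
\begin{enumerate}[label=(\alph*)]
\item every tree has an expansion satisfying $\alpha$;
\item on every tree satisfying $\alpha$, the labelling $\nu$ is part of a
  $(d,H)$-certificate.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:exist}, one finite set $C$ of colours suffices for all trees. We let
each colour include the value of $\nu$. The additional propositions encode a colouring
$c$, a set of \emph{marked} nodes, and sets
$O(v)\subseteq C\times S_d^1\times\{0,1,2\}$, where $S_d^1$ is $S_d$ with a new identity.
For such a set $O$ and a labelled path $\rho$ with $j$ marked nodes, put
\[
  O\cdot\rho=\{(\gamma,\;b\,h(\rho),\;\min(2,i+j))\mid(\gamma,b,i)\in O\}.
\]
A plan is \emph{$O$-safe} if its fans have height $H$ and $O\cdot\rho\subseteq O(w)$ for
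each of its routes $\rho$, where $w$ is the end of $\rho$. A plan at $v$ is
\emph{admissible} if it is $O(v)$-safe, its fans are nested at most $d$ deep, and its
yield is contained in $\nu(v)$. The formula $\alpha$ says the following of every node $v$.
\begin{enumerate}[label=(\roman*)]
\item Every path from $v$ meets a marked node.
\item $O(v)$ contains $(c(v),1,0)$. It contains no $(c(v),s,2)$ with $s\in S_d$ idempotent
  and $s^\omega\notin\nu(v)$.
\item The plans $(w,\emptyset)$ at $v$ are admissible.
\item Condition (C2) holds at $v$ for the admissible plans.
\end{enumerate}

For (b), take all admissible plans. By (ii), a chain as in (C3) contains at most one
marked node. By (i) and K\"onig's lemma, such chains reach finitely many nodes.

For (a), take a certificate and truncate its fans to height $H$. Choose depths
$n_0<n_1<\cdots$ such that, for each $v$ of depth at most $n_i$, the finitely many nodes
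reached in (C3) have depth below $n_{i+1}$. Mark the nodes at these depths. Let $O(w)$
contain $(c(w),1,0)$ and the elements of $\{(c(v),1,0)\}\cdot\rho$ for all $v$ and all
chains $\rho$ from $v$ to $w$. Then all plans of the certificate are admissible, and
(i)--(iv) hold.

It remains to express these conditions. Conditions (i)--(iii) are \ctl{} properties. For
$j\le d$, let $\pi_j(Y,O)$ hold at $v$ if there is a finite family of $O$-safe plans at
$v$, with fans nested at most $j$ deep, whose yield is $Y$. We show by induction on $j$
that these finitely many predicates are alternation-free.

First consider fans with a given summary $(s,E)$, for $j>0$. A nondeterministic finite
automaton, with the predicates $\pi_{j-1}$ as tests, can check whether a finite path
carries a suitable segment $\sigma$. It guesses the yields of the attached plans and the
sets $Y_i$ and $Z_i$. It checks their defining equations and the safety inclusions, and
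it computes the summary and $O\cdot\sigma[Z]$. A suitable spray of height $n+1$ exists iff
this automaton accepts paths to infinitely many nodes at which a suitable spray of
height $n$ exists for the updated set. By K\"onig's lemma, this holds iff the automaton
has an infinite run through configurations from which such acceptance is reachable.
That is a greatest fixpoint over a closed least fixpoint. Repeating the construction
$H$ times defines the existence of fans without alternation.

Every plan is a finite tree of steps with fans at some leaves. Hence the $\pi_j$ are the
least predicates which hold for the empty family and for single fans, and are closed
under unions of families and under forming a step. Forming a step refers to a predicate
at one child. So this is a simultaneous least fixpoint over alternation-free formulas.

Finally, exposed routes and exposed fans of admissible plans can be guessed along a
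path in the same way, with the predicates $\pi_d$ as tests. Having type $\tau$ is an
$\omega$-regular condition. So (iv) asks, for each $\tau\in\nu(v)$, for a path accepted by
a nondeterministic B\"uchi automaton with alternation-free tests. This is a $\Pi_2$
property, and it remains one when required of all nodes.
\end{proof}

\begin{theorem}\label{thm:complete}
If $\vartheta$ has no obstruction then $\vartheta$ and $\neg\vartheta$ are equivalent to
$\Pi_2$ formulas.
\end{theorem}

\begin{proof}
Let $\alpha^+$ and $\alpha^-$ be $\alpha$ with the additional requirement that the verdict be
true, respectively false. By Lemma~\ref{lem:formula}(b) and Theorem~\ref{thm:wrong},
$\alpha^+$ implies $\vartheta$ and $\alpha^-$ implies $\neg\vartheta$ on trees, and hence
everywhere. Eliminate the additional propositions by Proposition~\ref{prop:known}(b). We
get $\Pi_2$ formulas $\beta^+$ and $\beta^-$ which imply $\vartheta$ and $\neg\vartheta$. By
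Lemma~\ref{lem:formula}(a), $\beta^+\vee\beta^-$ holds on all trees, and hence everywhere.
So $\beta^+\equiv\vartheta$ and $\beta^-\equiv\neg\vartheta$.
\end{proof}

Theorems~\ref{thm:sound} and~\ref{thm:complete} finish the proof of
Theorem~\ref{thm:main}.

\section{A Decision Procedure for \ectl}\label{sec:decision}

The Ramsey numbers of the previous section do not enter the algorithm, which only has to
search for an obstruction.

\begin{theorem}\label{thm:reduction}
From an \ectl{} formula $\vartheta$ one can construct in polynomial time an alternating
parity automaton which is empty iff $\vartheta$ is alternation-free.
\end{theorem}

\begin{proof}
The automaton runs on graphs with the four kinds of edges. For every subformula it has
three propositions, which encode $\Gamma_0(x)$, $\Gamma_1(x^+)$ and $\Gamma_1(x^-)$. It
moves in $G^\pm$ by keeping the sign in its state. It checks (O4) at the initial node. At
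every reachable node it checks the local requirements on switching systems and
valuations, and starts the following checks for each $\EA$.

Being non-escaping and being non-spurious are recognised by B\"uchi word automata of
constant size. So (O1) and (O2) assert or deny the existence of a path accepted by a
B\"uchi automaton of size $O(|\Aut|)$.

For (O3) the automaton plays the witness game. A move has priority $4$ if it enters an
accepting state. Otherwise it has priority $3$ if its edge has kind $\re$ or $1$, priority
$2$ for kind $0$, and priority $1$ for kind $\nt$. In this game, $0$- and $1$-edges join
positive nodes only, so the spurious plays are the stalling ones. Hence player~0 wins iff
the largest priority seen infinitely often is even.

The automaton accepts a finitely branching graph iff its reachable part is an
obstruction. The claim follows from Proposition~\ref{prop:known}(c) and
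Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:upper}
Whether an \ectl{} formula of size $n$ is alternation-free can be decided in time
$2^{\mathrm{poly}(n)}$. If it is not, it has an obstruction of size
$2^{\mathrm{poly}(n)}$. If it is, an equivalent formula of the alternation-free
$\mu$-calculus can be computed.
\end{corollary}

\begin{proof}
The first two claims follow from Theorem~\ref{thm:reduction} and
Proposition~\ref{prop:known}(c). For the third, enumerate the alternation-free formulas
and test each for equivalence.
\end{proof}

\section{On Fragments of \ectl}\label{sec:fragments}

Every formula of \ctl{} or \ctlp{} is alternation-free. A single fairness conjunct is
enough to make the problem as hard as satisfiability.

\begin{lemma}\label{lem:hard}
Let $p$ not occur in the \ectl{} formula $\psi$. Then $\psi\wedge\mathtt{EGF}p$ is
alternation-free iff $\psi$ is unsatisfiable.
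\end{lemma}

\begin{proof}
If $\psi$ is unsatisfiable, the conjunction is equivalent to false. Otherwise take a tree
model $t$ of $\psi$ in which $p$ is false everywhere, and a path $v_0v_1\ldots$ from its
root. Given $W$, add a copy of $v_{|u|}$ for each $u\in W$. Its successors are the children
of $v_{|u|}$ in $t$ and the copies for $u0$ and $u1$, where these exist. Let $p$ hold at the
copy for $u$ iff $u$ ends in $1$, and start at the copy for $\varepsilon$.

Apart from $p$, this system is bisimilar to $t$, so it satisfies $\psi$. It satisfies
$\mathtt{EGF}p$ iff $W$ has a good branch. Its unravelling depends continuously on $W$. By
Proposition~\ref{prop:becker}, the tree models of the conjunction do not form a Borel set.
\end{proof}

\begin{theorem}\label{thm:complexity}
Deciding whether a formula is equivalent to one of the alternation-free $\mu$-calculus is
EXPTIME-complete for \ectl{} and 2EXPTIME-complete for \ctls. Hardness holds for formulas
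$\psi\wedge\mathtt{EGF}p$ with $\psi$ in \ctl{} and in \ctlp, respectively.
\end{theorem}

\begin{proof}
The upper bounds follow from Corollary~\ref{cor:upper} and the exponential translation of
\ctls{} into \ectl. Satisfiability is EXPTIME-hard for \ctl~\cite{FL79}, which translates
linearly into \ectl. It is 2EXPTIME-hard for \ctlp~\cite{JL03}. Both complexity classes are
closed under complement, so Lemma~\ref{lem:hard} gives the lower bounds.
\end{proof}

\section{Comparison with Existing Methods}\label{sec:compare}

The closest earlier result is that of Skrzypczak and Walukiewicz~\cite{SW16}. For a language
given by a B\"uchi tree automaton, they decide between weak definability and topological
hardness by a game. Their starting point, like that of~\cite{CKLV13,LQ17}, is that one of
the two B\"uchi automata is already available. Here both have to be constructed. Our sets
$K_{p,i}$ adapt the finite approximations of B\"uchi acceptance which these works use and
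which go back to Rabin~\cite{Rab70}.

The additional ingredient is Step~1 of Theorem~\ref{thm:exist}. It chooses a cut-off at each
node such that the next $R$ layers of all fans, taken together, establish no new fact.
Witnesses can then stay above the cut-off, and the layers below remain free to be closed
into loops. This freedom is needed because the loops in Theorem~\ref{thm:wrong} must respect
the true labelling, which the certificate does not know.

The patterns of~\cite{NW03,FMS16} are found inside the given automaton. This relies on every
part of the automaton being able to influence acceptance, which fails once unions are
allowed. An obstruction is instead a model of an auxiliary specification. Contexts which
make a hard subformula irrelevant are then accounted for by the emptiness test.

The games of~\cite{FLL13} obtain B\"uchi conditions for the syntactic fragments \ctl{} and
\ctlp. Theorem~\ref{thm:main} characterises the largest negation-closed class of \ctls{}
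formulas for which B\"uchi conditions can describe exactly the models. By
Theorem~\ref{thm:complexity}, membership in it has the same complexity as satisfiability.

\section{Further Work}\label{sec:further}

We give no useful bound on the size of the alternation-free equivalent. Our results also
concern a formula and its negation together. They do not determine the complexity of deciding
whether a \ctls{} formula alone is equivalent to a $\Pi_2$ formula. Finally, the splicing
argument in Step~1 uses the fact that each quantifier ranges over single paths. The full
$\mu$-calculus would need a two-player version of it, and perhaps richer obstructions.

\end{document}
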